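# A COUNTING PROOF OF A THEOREM ON PRODUCTION SMOOTHING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the single-item production smoothing problem with linear costs, Johnson and Dantzig showed that the values of any basic set of variables can be found one at a time, once the equations are written in terms of production rates and differenced. Their proof divides the system into subproblems and treats several cases.

Here the theorem is proved by one count. While $n$ rates remain unknown, at least $n$ equations contain them, and at most $n-1$ equations contain more than one. The same count applies to the dual, and to both primal and dual when production is allowed to decrease.

## TABLE OF CONTENTS

1. Introduction
2. The Problem with Non-Decreasing Production
3. Proof of the Computation Property
4. The Dual Problem and the Ruler Construction
5. The Case in Which Production May Decrease

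References

## 1. INTRODUCTION

Each step of the simplex method calls for the solution of a square linear system and its transpose. This is easy when the equations can be ordered so that each brings in just one new unknown, as happens in the transportation problem [2].

Johnson and Dantzig [1] found such a property in a production scheduling problem similar to that of Hoffman and Jacobs [3]. It is their Theorem 1, and their graphical method rests on it. We give a shorter proof, using only the fact that linear equations which determine $n$ unknowns must number at least $n$.

The proof has two features:

(1) It needs no cases, no subproblems, and no bound on the number of unknowns in an equation.

(2) It uses only the fact that both the unknowns and the equations belong to disjoint intervals of time. It therefore carries over to the dual with jumps, for which [1] asserts the property without proof.

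The formulation and the differenced equations in #2 are taken from [1]. Arguments related to the count are discussed at the end of #5. The separate optimality results of [1], its Theorems 2 and 3, are neither used nor reproved.

## 2. THE PROBLEM WITH NON-DECREASING PRODUCTION

Period $t$ extends from time $t-1$ to time $t$, for $t=1,\dots,T$. Let

- $R_t$ = the given total requirement up to time $t$, with $R_0=0$;
- $x_t$ = the production in period $t$;
- $X_t=x_1+\dots+x_t$ = the total production up to time $t$;
- $y_i=x_{i+1}-x_i$ = the increase in rate at time $i$, for $i=0,\dots,T-1$;
- $u_t=X_t-R_t$ = the stock at time $t$.

As in [1], we take $x_0=u_0=0$; other initial values can be absorbed in the $R_t$. The problem is to minimize $\sum \bar R_i y_i$, with given costs $\bar R_i$, subject to $y_i,u_t\ge 0$ and

$$\sum_{i<t}(t-i)\,y_i-u_t=R_t,\qquad t=1,\dots,T. \tag{1}$$

A *basic set* $B$ consists of $T$ of the $y_i$ and $u_t$ whose determinant of coefficients in (1) is not zero. With the other variables set to zero, (1) has exactly one solution. We do not require this solution to be non-negative.

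Call time $i$ a *bend* if $y_i$ is in $B$. The periods from one bend to the next, or from the last bend to $T$, form a *run*. Production is zero before the first bend and constant on each run. We call this constant the *rate* of the run.

Call time $t$ a *contact* if $t=0$ or $u_t$ is not in $B$. The periods from one contact to the next form a *span*. Since $X_t=R_t$ at every contact, the span from time $a$ to time $b$ gives the equation

$$x_{a+1}+\dots+x_b=R_b-R_a. \tag{2}$$

Each $x_t$ here is replaced by the rate of its run, or by zero before the first bend. Thus (2) is a system with one equation for each span and one unknown for each run. It is the system (3) of [1].

Conversely, given rates satisfying (2), put

$$y_i=x_{i+1}-x_i,\qquad u_t=X_t-R_t. \tag{3}$$

These satisfy (1). The $y_i$ vanish except at bends, and summing (2) shows that the $u_t$ vanish at contacts. So (3) is the basic solution. Since the $y_i$ determine the rates, *the system (2) has exactly one solution*.

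## 3. PROOF OF THE COMPUTATION PROPERTY

**Theorem 1** (Johnson and Dantzig). *For any basic set of (1), feasible or not, the rates can be found from (2) in a sequence of steps, each solving one equation in one unknown. The basic variables are then given one at a time by (3).*

**Proof.** Suppose that $n\ge1$ rates are still unknown, any others having been found and substituted. Since the solution is unique, at least $n$ equations contain an unknown rate.

If an equation contains two unknown rates, its span meets both runs, and so includes the first period of the later one. Only $n-1$ of the $n$ runs can be the later of a pair, and the first period of each lies in at most one span. Hence at most $n-1$ equations contain two or more unknown rates.

Some equation therefore contains exactly one. Solve it, and repeat. ∎

**Example.** Let $T=8$, $R_2=2$, $R_6=10$, $R_8=16$, and

$$B=\{y_0,y_3,y_5,u_1,u_3,u_4,u_5,u_7\}.$$

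The runs are $\{1,2,3\}$, $\{4,5\}$, $\{6,7,8\}$, with rates $\alpha,\beta,\gamma$. The spans are $\{1,2\}$, $\{3,4,5,6\}$, $\{7,8\}$. The system (2) reads

$$2\alpha=2,\qquad \alpha+2\beta+\gamma=8,\qquad 2\gamma=6.$$

We find $\alpha=1$, then $\gamma=3$, then $\beta=2$, so that $y_0=y_3=y_5=1$.

The example also shows why the theorem, here as in [1], concerns the system (2). Substitution in (1) itself yields $y_0,u_1,u_3$ and then stops, because each remaining equation has at least two unknowns.

## 4. THE DUAL PROBLEM AND THE RULER CONSTRUCTION

The equations dual to (1) are

$$\sum_{t>i}(t-i)\,\bar y_t+\bar u_i=\bar R_i,\qquad i=0,\dots,T-1. \tag{4}$$

The substitution $y_j=\bar y_{T-j}$, $u_s=-\bar u_{T-s}$, $R_s=\bar R_{T-s}$ turns (4) into (1). Since Theorem 1 places no condition on signs, it holds for every basic set of (4), with time reversed.

Graphically, each step in the proof draws one segment of the production plot $X$. Start with the part before the first bend, which lies on the time axis. When the equation of a span $I$ yields the rate of a run $J$, the plot has already been drawn over the rest of $I$. Each end of the overlap of $I$ and $J$ is therefore either a contact, where $X_t=R_t$, or the end of a segment already drawn. Join these two points and extend the line over $J$.

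Thus the plots for both (1) and (4) can be drawn on the time chart with a ruler.

## 5. THE CASE IN WHICH PRODUCTION MAY DECREASE

Let $y_i^*$ be the decrease in rate at time $i$. The problem is now to minimize $\sum(\bar R_iy_i-\bar R_i^*y_i^*)$ in non-negative variables, subject to

$$\sum_{i<t}(t-i)(y_i-y_i^*)-u_t=R_t,\qquad \sum_{i<t}(y_i-y_i^*)-x_t=0, \tag{5}$$

for $t=1,\dots,T$. A basic set $B$ now consists of $2T$ of the variables $y_i,y_i^*,u_t,x_t$ with non-zero determinant. In [1] the second equation is imposed only for selected $t$. That version is included by putting the remaining $x_t$ in $B$.

Since $y_i$ and $y_i^*$ have opposite columns, at most one of them is in $B$. Call $i$ a bend if one of them is. Runs, contacts and spans are defined as before.

Let $\bar y_t$ and $w_t$ be the prices of the two equations in (5), and put

$$\bar X_i=\sum_{t>i}\big[(t-i)\bar y_t+w_t\big],\qquad \bar X_T=0.$$

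The $w_t$ are the jumps in the dual plot. The complementary dual solution is defined by

$$\begin{aligned}
\bar X_i&=\bar R_i &&\text{if } y_i\in B, &\qquad \bar y_t&=0 &&\text{if } u_t\in B,\\
\bar X_i&=\bar R_i^* &&\text{if } y_i^*\in B, &\qquad w_t&=0 &&\text{if } x_t\in B.
\end{aligned}\tag{6}$$

Up to signs, the matrix of (6) is the transpose of the basis matrix, so (6) has exactly one solution.

Put $p_t=\bar y_t+\dots+\bar y_T$. Then $\bar X_{t-1}-\bar X_t=p_t+w_t$. The conditions on $\bar y_t$ in (6) say exactly that $p_t$ is constant on each span and zero after the last contact. The conditions on $\bar X_i$ are equivalent, by differencing, to one equation for each run. For the run from time $a$ to time $b$ it is

$$\sum_{t=a+1}^{b}(p_t+w_t)=\bar X_a-\bar X_b, \tag{7}$$

where the right side is known from (6) and $\bar X_T=0$. The unknowns of (7) are the values of $p$ on the spans and the $w_t$ with $x_t\notin B$. Being equivalent to (6), this system has exactly one solution.

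**Theorem 2.** *For any basic set of (5), feasible or not, the primal rates can be found from (2), and the unknowns of the complementary dual solution from (7), by solving one equation in one unknown at each step. The remaining variables then follow one at a time.*

**Proof.** For the primal, a run containing a period $t$ with $x_t\notin B$ has rate zero. Take the rates of the other runs as the unknowns. As in #2, solutions of (2) correspond one-to-one to solutions of (5) whose non-basic variables vanish, now by

$$y_i-y_i^*=x_{i+1}-x_i,\qquad u_t=X_t-R_t.$$

So (2) has exactly one solution, and the proof of Theorem 1 applies word for word.

For the dual, every unknown $w_t$ occurs in an equation of (7), since otherwise it could be changed freely. It occurs in only one, since the runs are disjoint. No equation contains two unknown $w_t$, since one could then be raised and the other lowered by the same amount.

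Set aside the equations containing an unknown $w_t$. They can be satisfied whatever $p$ may be, so the remaining equations determine $p$ uniquely. These prescribe sums over disjoint runs of a sequence whose unknown values are constant on disjoint spans. The proof of Theorem 1, with "run" and "span" exchanged, finds these values one at a time.

Each equation set aside then gives its own $w_t$. Finally, $\bar y_t=p_t-p_{t+1}$ with $p_{T+1}=0$, and the dual slacks are $\bar R_i-\bar X_i$ and $\bar X_i-\bar R_i^*$. ∎

It remains to compare the argument with earlier ones. After reaching (2), Johnson and Dantzig split the system wherever adjacent equations share no rate. They show that an equation holds at most three rates, and split again at equations holding three. They are left with chains of equations holding at most two rates each, and there they count equations against unknowns. That last step is the closest antecedent of our proof. By counting first periods of runs, and counting afresh at every step, we make all the preceding reductions unnecessary. We know of no other published proof of their theorem.

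Finding an equation with a single unknown by counting is also the classical way to show that transportation bases are triangular [2, Chapter 14]. The way in which runs overlap spans is the staircase pattern familiar from the northwest corner rule for that problem. Neither fact is used above.
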